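\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\herm}{\mathcal{H}}
\newcommand{\strat}{\mathcal{X}}
\newcommand{\eq}{\bX^{\ast}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
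\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Step-size thresholds under stationary fading]
{Step-Size Thresholds for Stochastic Semidefinite Programming under Stationary Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how slowly the step-size of discounted exponential learning may decrease when its gradients are generated by a stationary complex Gaussian process, as in a fading wireless network.
We consider convex problems whose gradients are regular, phase-invariant and noisy at the solution, and step-sizes $\gamma_n$ that are nonincreasing, vanishing and not summable.
Let $Q(\delta)$ be the largest spectral mass in a band of width $\delta$.
If $Q(\delta)=O(\delta^\beta)$ for some $\beta>0$, the last iterate converges almost surely if and only if $Q(\gamma_n)\log n\to0$.
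It converges for every atomless spectrum if and only if $\gamma_n=O(1/n)$.
Our hypotheses hold in every Rayleigh multiple access channel with nonsingular spatial covariance and a multi-antenna user.
There, under Jakes fading, the threshold is $\gamma_n\log^2n\to0$, and for $\gamma_n=n^{-\alpha}$ with $0<\alpha<1$ the upper envelope of the error has exact order $\sqrt{\gamma_n}\log n$.
The same time scale limits all algorithms: no almost surely convergent policy can react to a sufficiently weak band-limited line-of-sight burst of length $\log^2n$ placed at a random time in $(n/2,n]$, whereas exponential learning can be tuned to converge and to follow bursts of any given larger order of length.
\end{abstract}

\maketitle

\section{Introduction}

In stochastic semidefinite programming, an optimizer minimizes the mean of a random convex function of a positive-semidefinite matrix, often without knowing the law of the randomness.
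A standard example comes from multiple-input and multiple-output (MIMO) wireless networks, where each transmitter adapts its signal covariance matrix to a fading channel.
For such problems, Gaujal and Mertikopoulos \cite{GM} introduced \emph{discounted exponential learning} (DXL) and proved that its last iterate converges almost surely to the solution of an entropically regularized problem.
Their theorem assumes martingale noise and square-summable step-sizes.
They remark that any power law $\gamma_n=n^{-\alpha}$, however small $\alpha>0$, would also do, and that nearly constant steps are much faster in practice \cite[Remark 3.3]{GM}.
They then apply the theorem to bounded stationary channels, and they simulate the algorithm under Jakes fading.

Fading, however, is not martingale noise: in the Jakes model, correlations decay only like the inverse square root of the lag.
This raises two questions.
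How close to constant can the step-size be on such a channel?
And could another algorithm stay more responsive without giving up almost sure convergence?

Earlier work treats the noise in two main ways.
The first assumes short memory.
For sub-Gaussian martingale noise, the classical sufficient condition is $\gamma_n\log n\to0$ \cite{Ben,KY}, and for power-law steps with $\alpha<1$ the almost sure error has order $\sqrt{\gamma_n\log n}$ \cite{Pel}.
Power-law steps have also been treated under Markov noise \cite{LM}, and later analyses of matrix exponential learning retain zero-mean feedback errors \cite{MM,MBNS}.
The second way allows long memory.
Laruelle and Pag\`es \cite{LP} admit steps $n^{-\alpha}$ with $\alpha>1-\kappa$ when empirical means converge at rate $n^{-\kappa}$.
Long-range dependent noise is also studied in \cite{AB}, in \cite{KS} (almost sure rates for linear recursions) and in \cite{CYOB} (finite-time moment bounds).
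Pathwise necessary and sufficient conditions on the noise are known \cite{WCK}, but they do not tell us which step-sizes satisfy them for a given process.
We know of no earlier result that locates the threshold for long-memory fading.

We do so for stationary Gaussian processes whose spectral measure is H\"older continuous.
Under the regularity and nondegeneracy conditions of Section~\ref{sec:problem}, and for nonincreasing, vanishing, non-summable steps, DXL converges almost surely exactly when $Q(\gamma_n)\log n\to0$.
Here $Q$ is the concentration function of the spectrum.
The reason is that fading occasionally imitates a line-of-sight path.
An imitation lasting $1/\delta$ steps has a cost of order $1/Q(\delta)$ in log-likelihood, and by time $n$ the process has had polynomially many opportunities to pay it.
The same mechanism gives a lower bound for all algorithms, which DXL matches in order.

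The general results are proved in Section~\ref{sec:analysis}.
In Section~\ref{sec:wireless} we verify their hypotheses for every Rayleigh network with nonsingular spatial covariance and a multi-antenna user.
Under Jakes fading, the threshold moves from $1/\log n$ to $1/\log^2n$, and the error for steps $n^{-\alpha}$, $0<\alpha<1$, grows by a factor $\sqrt{\log n}$.
We also show that boundedness, stationarity and ergodicity of the channels do not suffice for the conclusion of \cite[Corollary 4.1]{GM}.

Our proofs draw on several known ideas.
Logarithmic window lengths go back to Erd\H os and R\'enyi \cite{ER}, and the failure of moving averages in general ergodic systems to \cite{AdJ,BJR}.
That a strongly correlated Gaussian field can deviate cheaply by shifting its mean is familiar from \cite{BD}.
Averaging likelihood ratios over the position of a signal is a standard method in detection theory \cite{ADH}.

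\section{Problem Formulation and Preliminaries}
\label{sec:problem}

\subsection{The optimization problem}

Let $\herm$ be the space of block-diagonal Hermitian matrices with blocks of sizes $M_1,\dots,M_K$, equipped with the Frobenius inner product.
Let $\Pi$ be the orthogonal projection that makes every block traceless.
Write $\strat=\{\bX\in\herm:\bX_k\succeq0,\ \tr\bX_k=1\text{ for all }k\}$, and let $\strat^\circ$ consist of its positive-definite elements.

Let $Z$ be a standard circular Gaussian vector in $\C^d$.
Let $f(\bX;z)$ be convex and continuously differentiable in $\bX\in\strat$, with $F(\bX)=\ex f(\bX;Z)$ finite.
Given a discount $\tau>0$, we consider the problem
\begin{equation}
\label{eq:SP}
\tag{SP$_\tau$}
\text{minimize}\quad F(\bX)+\tau\tr[\bX\log\bX]
\quad\text{subject to}\quad\bX\in\strat .
\end{equation}
Throughout, $c$ and $C$ denote positive constants that may change from line to line.
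The following assumption is always in force.

\begin{assumption}
\label{asm:basic}
The gradient $\bV(\bX;z)=\nabla_{\bX}f(\bX;z)$ satisfies:
\begin{itemize}
\item[(a)] $\|\bV(\bX;z)\|\le C(1+|z|^2)$;
\item[(b)] $\bV$ is bounded and Lipschitz on $\mathcal C\times\C^d$ for each compact $\mathcal C\subset\strat^\circ$;
\item[(c)] $\bV(\bX;e^{i\varphi}z)=\bV(\bX;z)$ for all real $\varphi$.
\end{itemize}
\end{assumption}

Put $\bar\bV(\bX)=\ex\bV(\bX;Z)=\nabla F(\bX)$, and define $G\colon\herm\to\strat^\circ$ by $G(\bY)_k=\exp(\bY_k)/\tr\exp(\bY_k)$.
Note that $G(\bY)=G(\Pi\bY)$ and $\Pi\bY=\Pi\log G(\bY)$.
Since $\bar\bV$ is bounded, the unique solution $\eq$ of \eqref{eq:SP} lies in $\strat^\circ$.
It is characterized by
\begin{equation}
\label{eq:fixed}
\eq=G(\bY^*),\qquad\bY^*=-\bar\bV(\eq)/\tau .
\end{equation}
We call the problem \emph{nondegenerate} if $z\mapsto\Pi\bV(\eq;z)$ is not constant.
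Otherwise $\eq$ is a fixed point of the algorithm whatever the noise does.

For $a\in\C^d$, let $\eq_a$ solve \eqref{eq:SP} with $f(\bX;z+a)$ in place of $f(\bX;z)$.
In wireless terms, this is the solution in the presence of a line-of-sight component $a$.
By \eqref{eq:fixed}, $\eq_a\ne\eq$ exactly when
\[
\Psi(a)=\Pi\big[\ex\bV(\eq;Z+a)-\bar\bV(\eq)\big]
\]
is nonzero.
The function $\Psi$ is phase-invariant.
As the Gaussian convolution of a bounded function, it is real-analytic on $\C^d\cong\R^{2d}$.
Gaussian convolution is injective, so $\Psi\not\equiv0$ in a nondegenerate problem.
In that case, by analyticity, there are unit vectors $a_0\in\C^d$ and $\Theta\in\herm$, and some $r_0>0$, such that
\begin{equation}
\label{eq:response}
g(r):=\langle\Theta,\Psi(ra_0)\rangle>0\qquad\text{for }0<r\le r_0 .
\end{equation}

\subsection{Fading processes and step-sizes}

Let $\mu$ be an atomless probability measure on $\R/2\pi\mathbb Z$, called the \emph{Doppler spectrum}.
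Let $(Z(n))_{n\in\mathbb Z}$ have $d$ independent coordinates, each a centered stationary circular Gaussian process with correlation $\rho(t)=\int e^{it\omega}\,d\mu(\omega)$.
The absence of atoms is the classical condition for ergodicity.
Define
\[
Q(\delta)=\max\{\mu(I):I\text{ is a closed arc of length at most }\delta\}.
\]
This function is positive, nondecreasing and subadditive, and $Q(\delta)\to0$ as $\delta\to0$.
In particular, $Q(\lambda\delta)\le\lceil\lambda\rceil Q(\delta)$.
We call $\mu$ \emph{$\beta$-H\"older} if $Q(\delta)\le C\delta^\beta$, and \emph{H\"older} if this holds for some $\beta>0$.
Every spectrum with a density in some $L^p$, $p>1$, is H\"older.

A deterministic positive sequence $\gamma_n$ is \emph{admissible} if it is nonincreasing, tends to $0$, and has infinite sum.
All step-sizes below are admissible.
A \emph{window} is an interval of positive integers $J=[n,m]$, and its \emph{mass} is $\gamma(J)=\sum_{j\in J}\gamma_j$.
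For each $\eta>0$, the sufficiently large integers can be split into consecutive windows with masses in $[\eta,2\eta]$.
Summation by parts gives weights $w_L\ge0$ such that, for every sequence $x_j$,
\begin{equation}
\label{eq:Abel}
\sum_{j\in J}\gamma_jx_j=\sum_{L=1}^{m-n+1}w_L\sum_{j=n}^{n+L-1}x_j,
\qquad\sum_Lw_L=\gamma_n,\qquad\sum_LLw_L=\gamma(J).
\end{equation}

The spectrum enters through a form of the large sieve inequality, which we prove by Gallagher's argument \cite{Gal}.

\begin{lemma}
\label{lem:sieve}
If $p(\omega)=\sum_{j=1}^Lc_je^{ij\omega}$, then $\int|p|^2d\mu\le20LQ(1/L)\sum_j|c_j|^2$.
Hence $L$ consecutive values of $Z$ have the law of $A_L\xi$, where $\xi$ is a real standard Gaussian vector and $A_L$ is a linear map with $\|A_L\|_{\mathrm{op}}^2\le20LQ(1/L)$.
\end{lemma}

\begin{proof}
Split the circle into $7L$ equal arcs.
Each arc $I$ has $\mu(I)\le Q(1/L)$ and
$\max_I|p|^2\le|I|^{-1}\int_I|p|^2d\omega+2\int_I|pp'|\,d\omega$.
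By the Parseval and Cauchy--Schwarz relations, these maxima sum to at most $(7+4\pi)L\sum_j|c_j|^2$.
The second claim follows because $\int|p|^2d\mu$ is the quadratic form of the covariance matrix of one coordinate.
\end{proof}

Recall that an $\ell$-Lipschitz function $\Phi$ of $\xi$ has standard deviation $\sd(\Phi)\le\ell$, and that $\prob(\Phi-\ex\Phi>t)\le e^{-t^2/(2\ell^2)}$.

\begin{lemma}
\label{lem:weak}
If $\phi_j\colon\C^d\to\R$ are $1$-Lipschitz and $J=[n,m]$, then
\[
\sd\Big(\sum_{j\in J}\gamma_j\phi_j(Z(j))\Big)\le\sum_Lw_LL\sqrt{20Q(1/L)} .
\]
The right-hand side tends to $0$ as $n\to\infty$, uniformly over windows of bounded mass.
\end{lemma}

\begin{proof}
An unweighted sum of $L$ terms is $\sqrt L\|A_L\|_{\mathrm{op}}$-Lipschitz in $\xi$, so \eqref{eq:Abel} gives the bound.
For each $\eta>0$ we have $L\sqrt{20Q(1/L)}\le\eta L+C_\eta$.
The bound is therefore at most $\eta\gamma(J)+C_\eta\gamma_n$.
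\end{proof}

\section{Algorithms and Results}
\label{sec:analysis}

\subsection{The convergence threshold}

Started from any deterministic $\bY(1)\in\herm$, the algorithm of \cite{GM} reads
\begin{equation}
\label{eq:DXL}
\tag{DXL}
\bX(n)=G(\bY(n)),\qquad
\bY(n+1)=\bY(n)-\gamma_n\big[\bV(\bX(n);Z(n))+\tau\bY(n)\big].
\end{equation}
Our main result describes its behavior in terms of $Q$.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asm:basic} hold, let $\mu$ be atomless and let $\gamma_n$ be admissible.
Put
\[
\chi=\limsup_{n\to\infty}\,Q(\gamma_n)\log\frac1{Q(1/n)} .
\]
Then $\bX(n)\to\eq$ in probability, and the following hold.
\begin{itemize}
\item[(i)] If $Q(\gamma_n)\log(2+n\gamma_n)\to0$, then $\bX(n)\to\eq$ almost surely.
\item[(ii)] If $\chi>0$ and the problem is nondegenerate, there is a deterministic $\eps>0$ such that $\limsup_n\|\bX(n)-\eq\|\ge\eps$ almost surely.
\item[(iii)] If $\chi=\infty$, then almost surely every $\eq_a$, $a\in\C^d$, is a limit point of $\bX(n)$.
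\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:threshold}
Suppose in addition that the problem is nondegenerate.
\begin{itemize}
\item[(a)] Let $\mu$ be H\"older. If $Q(\gamma_n)\log n\to0$, then $\bX(n)$ converges with probability $1$. Otherwise it converges with probability $0$.
\item[(b)] Almost sure convergence holds for every atomless $\mu$ if and only if $\sup_nn\gamma_n<\infty$. If this condition fails, then $\chi=\infty$ for some absolutely continuous $\mu$ depending only on the step-sizes.
\end{itemize}
\end{corollary}

We make two remarks before turning to the proofs.

\begin{remark}
For H\"older spectra, the threshold does not depend on the objective, the dimensions or the discount, and every step-size $n^{-\alpha}$ with $0<\alpha\le1$ satisfies it.
For other spectra, conditions (i) and (ii) may leave a gap, which we do not close.
\end{remark}

\begin{remark}
Part (i) requires no rate of mixing and no summability of deviation probabilities over $n$.
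It interpolates between the ergodic theorem, where $\gamma_n=1/n$ and $\mu$ is any atomless measure, and the Erd\H os--R\'enyi regime, where $Q(\delta)\asymp\delta$ and $\gamma_n\log n\to0$.
\end{remark}

The proof has three stages.
We first prove a strong law over windows and combine it with a Lyapunov inequality.
We then show that the algorithm follows a slowly varying line-of-sight burst.
Finally, we show that adding such a burst at a random time barely changes the law of $Z$, so the algorithm must make the same excursions when nothing is added.

\begin{lemma}
\label{lem:strong}
Assume $Q(\gamma_n)\log(2+n\gamma_n)\to0$.
Let $\phi$ be the square of a real Lipschitz function, let $p=\ex\phi(Z)$, and let $\eps>0$.
Almost surely, for all large $n$ and all windows $J=[n,m]$,
\[
\sum_{j\in J}\gamma_j\phi(Z(j))\le(p+\eps)\gamma(J)+\eps .
\]
Consequently, if $\phi$ is any bounded Lipschitz function, then almost surely $\sum_{j\in J}\gamma_j[\phi(Z(j))-\ex\phi(Z)]\to0$ as $n\to\infty$, uniformly over windows of mass at most $2$.
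\end{lemma}

\begin{proof}
Put $T_L(j)=L^{-1}\sum_{i=0}^{L-1}\phi(Z(j-i))$ and $B_L(j)=(T_L(j)-p-\eps)_+$.
By Lemma~\ref{lem:sieve}, $\sqrt{T_L(j)}$ is a $C\sqrt{Q(1/L)}$-Lipschitz function of $\xi$, and its mean is at most $\sqrt p$.
Integrating the Gaussian tail bound gives
\[
\ex B_L(j)\le Ce^{-2\kappa/Q(1/L)},
\]
with $C,\kappa>0$ independent of $L$.

For an integer $r\ge1$, let $L_r$ be the least $L$ with $Q(1/L)\le1/r$, and set
$B^*_r=\sup_{m\ge1}m^{-1}\sum_{j=1}^mB_{L_r}(j)$.
The maximal ergodic inequality gives $\prob(B_r^*>x)\le\ex B_{L_r}(1)/x$, so $\prob(B^*_r>e^{-\kappa r})\le Ce^{-\kappa r}$.
By the Borel--Cantelli lemma, almost surely $B^*_r\le e^{-\kappa r}$ for all large $r$.

For large $n$, put $\ell=\lfloor\eps/\gamma_n\rfloor$, $r=\lfloor1/Q(1/\ell)\rfloor$ and $L=L_r$.
Then $L\le\ell\le\eps/\gamma_n$, and subadditivity gives $r\ge c/Q(\gamma_n)$.
Thus $r\to\infty$, and our hypothesis yields $(1+n\gamma_n)e^{-\kappa r}\to0$.
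Eventually, therefore, $B_r^*\le\eps/(1+n\gamma_n)$.
Since $\phi\ge0$, for every $h\ge1$ we obtain
\begin{align*}
\sum_{j=n}^{n+h-1}\phi(Z(j))
&\le\sum_{j=n}^{n+h+L-2}T_L(j)
\le(p+\eps)(h+L)+(n+h+L)B_r^*\\
&\le(p+2\eps)h+(p+2\eps+1)\eps/\gamma_n .
\end{align*}
Applying \eqref{eq:Abel} and decreasing $\eps$ proves the first claim.
For the second, apply the first to $1+\sup|\phi|\pm\phi$, whose square roots are Lipschitz.
\end{proof}

As a Lyapunov function we use the quantum relative entropy, as in \cite{MM,MBNS}:
\[
D(\bY)=\tr\big[\eq(\log\eq-\log G(\bY))\big].
\]
It is convex and vanishes at $\bY^*$.
Its gradient $G(\bY)-\eq$ is bounded and $1$-Lipschitz, and Pinsker's inequality gives $\|G(\bY)-\eq\|^2\le2D(\bY)$.
Let $\bb(\bY)=\bar\bV(G(\bY))+\tau\bY$, and write $\bX=G(\bY)$.
By \eqref{eq:fixed} and the convexity of $F$ and $D$,
\begin{equation}
\label{eq:drift}
\langle\nabla D(\bY),\bb(\bY)\rangle
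=\langle\bX-\eq,\bar\bV(\bX)-\bar\bV(\eq)\rangle+\tau\langle\nabla D(\bY),\bY-\bY^*\rangle
\ge\tau D(\bY).
\end{equation}
Also, by Assumption~\ref{asm:basic}(a), for all large $j$,
\begin{equation}
\label{eq:growth}
\|\bY(j+1)\|\le(1-\tau\gamma_j)\|\bY(j)\|+C\gamma_j(1+|Z(j)|^2).
\end{equation}
We measure the noise on a window by
\begin{align*}
\Delta_R(J)&=\sup_{\|\bY\|\le R}\Big\|\sum_{j\in J}\gamma_j\big[\bV(G(\bY);Z(j))-\bar\bV(G(\bY))\big]\Big\|,\\
\bS(J)&=\sum_{j\in J}\gamma_j\Pi\big[\bV(\eq;Z(j))-\bar\bV(\eq)\big].
\end{align*}
The next lemma is a pathwise statement in the spirit of \cite{KY,WCK}.
It holds for every input sequence and does not use phase invariance.

\begin{lemma}
\label{lem:window}
Let $J=[n,m]$ have mass $\sigma\le2$.
\begin{itemize}
\item[(a)] For each $R$ there is $C_R$ such that, if $\|\bY(j)\|\le R$ on $J$, then
\[
D(\bY(m+1))\le(1-\tau\sigma)D(\bY(n))+C_R\sigma^2+C_R\Delta_R(J).
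\]
\item[(b)] There are $\eps_0,C_0>0$ such that, if $\|\bX(j)-\eq\|\le\eps\le\eps_0$ for $n\le j\le m+1$, then $\|\bS(J)\|\le C_0\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Assumption~\ref{asm:basic}(b), $\|\bY(j)-\bY(n)\|\le C_R\sigma$ on $J$.
Freezing the state at $\bY(n)$ shows that $\bY(m+1)$ lies within $\Delta_R(J)+C_R\sigma^2$ of $\bY(n)-\sigma\bb(\bY(n))$.
Now use \eqref{eq:drift} and the Lipschitz continuity of $D$ and $\nabla D$.

(b) The logarithm is Lipschitz near $\eq$, so $\Pi(\bY(j)-\bY^*)=O(\eps)$.
Summing \eqref{eq:DXL} over $J$ and using \eqref{eq:fixed} gives
$\Pi(\bY(m+1)-\bY(n))=-\bS(J)+O(\eps)$, and the left-hand side is $O(\eps)$.
\end{proof}

We now construct the bursts.
For $\delta>0$, choose an arc $I$ of length at most $\delta$ with $\mu(I)=Q(\delta)$, and let $\omega_\delta$ be its midpoint.
Set $s_\delta(t)=Q(\delta)^{-1}\int_Ie^{it\omega}d\mu(\omega)$.
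Then
\begin{equation}
\label{eq:burst}
|s_\delta(t)|\le1,\qquad|s_\delta(t)-e^{it\omega_\delta}|\le|t|\delta/2 .
\end{equation}
Let $\prob_u=\prob_u^{a,\delta}$ be the law of the sequence $Z(t)+a\,s_\delta(t-u)$.
We call the added term a \emph{burst} of amplitude $a$ and length $1/\delta$ centered at $u$.
Under $\prob_u$, all quantities are computed from this shifted input.

\begin{proposition}
\label{prop:track}
Fix $a\in\C^d$ and $\eps>0$.
If $u\to\infty$ and $\delta/\gamma_u\to0$, then $\prob_u^{a,\delta}(\|\bX(u)-\eq_a\|>\eps)\to0$.
\end{proposition}

\begin{proof}
Fix $T\ge1$, and let $J=[n,u-1]$ be the shortest window ending at $u-1$ with mass at least $T$.
As $u\to\infty$, we have $n\to\infty$, $\gamma(J)\to T$ and eventually $u-n\le(T+1)/\gamma_u$.
The process $\tilde Z(j)=e^{-i(j-u)\omega_\delta}Z(j)$ is stationary Gaussian with a rotated spectrum, so it has the same $Q$.
By \eqref{eq:burst} and phase invariance, the feedback on $J$ equals $\bV(\bX(j);\tilde Z(j)+a+o(1))$, uniformly in $j$.

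Apply Lemma~\ref{lem:window}(a) to the objective $f(\bX;z+a)$, with Lyapunov function $D_a$, on $p$ consecutive subwindows of $J$ of mass $T/p+o(1)$.
Here $p>(1+\tau)T$ is fixed.
On each subwindow, $\Delta_R\to0$ in probability, by Lemma~\ref{lem:weak} applied on a finite net of the ball of radius $R$.
On the event $\{\max_J\|\bY(j)\|\le R\}$ we thus have
\[
D_a(\bY(u))\le e^{-\tau T}D_a(\bY(n))+C_RT^2/p+o_{\prob}(1).
\]
By \eqref{eq:growth} for the shifted input, $\ex\|\bY(j)\|\le C$ for all $j$, uniformly in $u$ and $\delta$.
Hence $\ex D_a(\bY(n))\le C$ and $\ex\max_J\|\bY(j)\|\le CT$.
Taking $p$ large, we get for every $x>0$
\[
\limsup\prob_u\big(D_a(\bY(u))>x\big)\le Ce^{-\tau T}/x+CT/R .
\]
Let $R\to\infty$ and then $T\to\infty$, and use Pinsker's inequality.
\end{proof}

\begin{proposition}
\label{prop:plant}
Let $U$ be a set of $L$ consecutive integers and put $q=Q(\delta)$.
For every event $E$ determined by the input sequence,
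\begin{equation}
\label{eq:plant}
\Big|\prob(E)-\frac1L\sum_{u\in U}\prob_u^{a,\delta}(E)\Big|^2
\le20\,e^{2|a|^2/q}\,\frac{Q(1/L)}q .
\end{equation}
\end{proposition}

\begin{proof}
Let $\zeta$ be the result of applying the filter with frequency response $\mathbf 1_I/q$ to each coordinate of $Z$.
Then $\ex Z_i(t)\overline{\zeta_i(u)}=s_\delta(t-u)$ and $\ex\zeta_i(u)\overline{\zeta_i(v)}=s_\delta(u-v)/q$.
Put $\Xi_u=2\re(a^\dag\zeta(u))$, $b=2|a|^2/q$ and $x_{uv}=\re s_\delta(u-v)$.
By circularity,
\[
\ex[Z(t)\Xi_u]=a\,s_\delta(t-u),\qquad\ex[\Xi_u\Xi_v]=bx_{uv}.
\]
The Cameron--Martin formula therefore gives $\Lambda_u:=d\prob_u/d\prob=e^{\Xi_u-b/2}$ and $\ex\Lambda_u\Lambda_v=e^{bx_{uv}}$.
By Cauchy--Schwarz, the left-hand side of \eqref{eq:plant} is at most
\[
\ex\Big(\frac1L\sum_u\Lambda_u-1\Big)^2
=\frac1{L^2}\sum_{u,v}(e^{bx_{uv}}-1)
\le\frac1{L^2}\sum_{u,v}\big[bx_{uv}+(e^b-1-b)x_{uv}^2\big],
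\]
where we used $|x_{uv}|\le1$.
With $p(\omega)=L^{-1}\sum_{u\in U}e^{iu\omega}$, we have
\[
\frac1{L^2}\sum_{u,v}x_{uv}=\frac1q\int_I|p|^2d\mu,
\qquad
\frac1{L^2}\sum_{u,v}x_{uv}^2\le\frac1{q^2}\int_I\!\int_I|p(\omega-\omega')|^2d\mu(\omega)\,d\mu(\omega').
\]
Lemma~\ref{lem:sieve} bounds both quantities by $20Q(1/L)/q$.
For the second, apply it with $\omega'$ fixed.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convergence in probability is the case $a=0$ of Proposition~\ref{prop:track}.

(i) Apply Lemma~\ref{lem:strong} to $\phi(z)=|z|^2$.
By \eqref{eq:growth}, almost surely every late window $[n,m]$ with mass in $[1,2]$ satisfies
$\|\bY(m+1)\|\le e^{-\tau}\|\bY(n)\|+C$, and $\|\bY(j)\|\le\|\bY(n)\|+C$ inside it.
So $\|\bY(n)\|$ is bounded by some random integer $R$.
Next apply the lemma to the coordinates of $\bV(G(\bY);\cdot)$ for $\bY$ in a countable dense set.
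By Lipschitz continuity in $\bY$, almost surely $\Delta_R([n,m])\to0$ for every $R$, uniformly over windows of mass at most $2$.
Finally, split time into windows with masses in $[\eta,2\eta]$, with $\eta$ small.
Lemma~\ref{lem:window}(a) gives $\limsup D(\bY(n))\le4C_R\eta/\tau$ along their left endpoints, and $D$ varies by $O(\eta)$ within each window.
Let $\eta\to0$.

(ii) Write $q=Q(\gamma_n)$, so $q\to0$.
There are $c_0>0$ and a subsequence along which $Q(1/n)\le e^{-c_0/q}$.
We work along this subsequence, where $\lceil n\gamma_n\rceil\ge q/Q(1/n)\to\infty$.
Fix $0<r\le r_0$ with $4r^2\le c_0$, and take
\begin{equation}
\label{eq:choice}
a=ra_0,\qquad\delta=\gamma_n,\qquad L=\lceil n/3\rceil,\qquad U=[L,2L-1].
\end{equation}
The right-hand side of \eqref{eq:plant} is at most $60q^{-1}e^{-c_0/(2q)}$, which tends to $0$.

For $u\in U$, let $J_u=[u,v]$ be the shortest window starting at $u$ with mass at least $1$.
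Since $n\gamma_n\to\infty$, for large $n$ we have $v<n$, $v-u\le1/\gamma_n$ and $\gamma(J_u)\le2$.
By \eqref{eq:burst}, $1/2\le|s_\delta(j-u)|\le1$ on $J_u$.
Under $\prob_u$, the variable $\langle\Theta,\bS(J_u)\rangle$ therefore has mean
\begin{equation}
\label{eq:mean}
\sum_{j\in J_u}\gamma_j\,g\big(r|s_\delta(j-u)|\big)\ge g_0:=\min_{[r/2,r]}g>0 .
\end{equation}
By Lemma~\ref{lem:weak}, its variance tends to $0$ uniformly in $u$.

Choose $0<\eps\le\eps_0$ with $C_0\eps\le g_0/2$.
Let $E_n$ be the event that $\|\bX(j)-\eq\|\le\eps$ for all $j\ge n/3$.
Lemma~\ref{lem:window}(b) and Chebyshev's inequality give $\max_{u\in U}\prob_u(E_n)\to0$.
By \eqref{eq:plant}, $\prob(E_n)\to0$ along the subsequence.
The events $E_n$ increase, so their union is null.

(iii) For integers $\lambda\ge1$ we have $Q(\gamma_n/\lambda)\ge Q(\gamma_n)/\lambda$.
Along a subsequence we can thus choose $\delta_n=o(\gamma_n)$ with $Q(\delta_n)\log(1/Q(1/n))\to\infty$.
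Let $U$ consist of the integers in $(n/2,n]$.
For each fixed $a$, the right-hand side of \eqref{eq:plant} tends to $0$.
Together with Proposition~\ref{prop:track}, this shows that
\[
\prob\big(\|\bX(j)-\eq_a\|\le\eps\text{ for some }j>n/2\big)\to1
\]
along the subsequence, for every $\eps>0$.
These events decrease in $n$, so $\eq_a$ is almost surely a limit point.
To conclude, take a countable dense subset of $\{\eq_a:a\in\C^d\}$ and use that the set of limit points is closed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
(a) If $Q(\gamma_n)\log n\to0$, apply (i).
Otherwise $\log(1/Q(1/n))\ge\beta\log n-C$ gives $\chi>0$, and (ii) applies.
Convergence in probability rules out any limit other than $\eq$.

(b) If $n\gamma_n$ is bounded, apply (i).
Otherwise choose $n_1<n_2<\cdots$ with $\gamma_{n_i}\le1$, such that $R_i=n_i\gamma_{n_i}$ and $q_i=(\log R_i)^{-1/2}$ satisfy
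\[
\sum_iq_i\le\tfrac12,\qquad\sum_{j>i}q_j\le1/R_i .
\]
Let $\mu$ spread mass $q_i$ uniformly on $[0,\gamma_{n_i}]$ for each $i$, and the remaining mass uniformly on the circle.
The components with index at most $i$, together with the uniform one, have total density at most $1/\gamma_{n_i}$.
Hence $Q(1/n_i)\le2/R_i$, while $Q(\gamma_{n_i})\ge q_i$.
It follows that $\chi\ge\lim_iq_i\log(R_i/2)=\infty$.
\end{proof}

\subsection{A lower bound for arbitrary policies}

The purpose of a slowly decreasing step-size is to keep the algorithm responsive.
We now show that no other method improves the order of this responsiveness.
A \emph{policy} is any sequence $\hat\bX(j)\in\strat$ of measurable functions of the input sequence and an independent random seed.
It may know $f$ and $\mu$, and it may look into the future.
We call it \emph{consistent} if $\hat\bX(j)\to\eq$ almost surely when there is no burst.

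\begin{theorem}
\label{thm:policies}
Let Assumption~\ref{asm:basic} hold, let $\mu$ be $\beta$-H\"older, and let $\delta_n\to0$ be positive.
In the $n$-th experiment, add to $Z$ a burst of amplitude $a$ and length $1/\delta_n$, centered at an independent uniform integer $u_n\in(n/2,n]$.
\begin{itemize}
\item[(a)] If $\liminf_nQ(\delta_n)\log n>2|a|^2/\beta$, every consistent policy ignores the burst: $\sup_{j\ge n/3}\|\hat\bX(j)-\eq\|\to0$ in probability.
\item[(b)] If $Q(\delta_n)\log n\to0$, there is an admissible step-size for which \eqref{eq:DXL} is consistent and, for every $a$, $\bX(u_n)\to\eq_a$ in probability.
\end{itemize}
\end{theorem}

By \eqref{eq:response}, a nondegenerate problem has $\eq_a\ne\eq$ for some arbitrarily small $a$.
So whenever $\liminf_nQ(\delta_n)\log n>0$, no consistent policy has the tracking property in (b).

\begin{proof}
(a) For some $\beta'<\beta$, the right-hand side of \eqref{eq:plant} is $O(n^{\beta'-\beta}\log n)$.
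The input laws with and without the burst therefore approach each other in total variation, and this remains true after adjoining an independent seed.
Without the burst, the supremum tends to $0$ almost surely.

(b) Put $\lambda_n=\lceil(Q(\delta_n)\log(n+1))^{-1/2}\rceil$, which tends to infinity.
Subadditivity gives $Q(\lambda_n\delta_n)\log n\to0$, and in particular $\lambda_n\delta_n\to0$.
The sequence $\gamma_n=1/n+\max_{m\ge n}\lambda_m\delta_m$ is admissible.
It satisfies $Q(\gamma_n)\log n\to0$, and $\delta_n/\gamma_u\le1/\lambda_n$ for $u\le n$.
Apply Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:track}.
\end{proof}

\subsection{The exact rate under Jakes fading}

The \emph{Jakes spectrum} \cite{Jak} is the law of $\omega_D\cos\vartheta$ modulo $2\pi$, where $\omega_D>0$ and $\vartheta$ is a uniform angle.
Its density has inverse square-root singularities, and $\rho(t)=J_0(\omega_Dt)$ is a Bessel function.
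Thus
\begin{equation}
\label{eq:Jakes}
Q(\delta)\asymp\sqrt\delta\quad(0<\delta\le1),\qquad|\rho(t)|\le C(1+|t|)^{-1/2}.
\end{equation}
The singularities affect the error even far below the threshold.
To quantify this, we use a second-order version of our hypotheses.

\begin{assumption}
\label{asm:second}
The map $\bV$ is of class $C^2$, with derivatives of order at most two bounded on $\mathcal C\times\C^d$ for each compact $\mathcal C\subset\strat^\circ$.
Moreover, the second derivative of $\Psi$ at $0$ is nonzero.
\end{assumption}

This assumption implies nondegeneracy.

\begin{theorem}
\label{thm:rate}
Let Assumptions~\ref{asm:basic} and~\ref{asm:second} hold and let $\mu$ be a Jakes spectrum.
Let $\gamma_n$ be admissible, with $\gamma_{2n}\ge c\gamma_n$ and $\gamma_n\ge cn^{-\alpha}$ for some $\alpha<1$.
If $\theta_n:=\sqrt{\gamma_n}\log n\to0$, there are deterministic constants $0<c_1\le c_2<\infty$ such that
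\[
c_1\le\limsup_{n\to\infty}\frac{\|\bX(n)-\eq\|}{\sqrt{\gamma_n}\,\log n}\le c_2\qquad\text{almost surely.}
\]
\end{theorem}

We use the following case of \cite[Theorem 1.2]{AW}.
Let $\Phi$ be a $C^2$ function of a standard Gaussian vector, with $\ex\nabla\Phi=0$.
Suppose that its Hessian is everywhere bounded by $b_1$ in Frobenius norm and by $b_2$ in operator norm.
Then, with a universal constant $c$,
\begin{equation}
\label{eq:AW}
\prob(|\Phi-\ex\Phi|\ge t)\le2\exp\big(-c\min\{t^2/b_1^2,\ t/b_2\}\big).
\end{equation}

\begin{lemma}
\label{lem:second}
Under the hypotheses of Theorem~\ref{thm:rate}, consider windows $J=[n,m]$ of mass at most $2$.
For large $n$, each satisfies $\ex\|\bS(J)\|^2\le C\gamma_n\log n$.
Almost surely, for large $n$, all of them satisfy $\|\bS(J)\|\le C\theta_n$, with $C$ deterministic.
\end{lemma}

\begin{proof}
Let $\phi$ be a real coordinate of $\Pi[\bV(\eq;\cdot)-\bar\bV(\eq)]$.
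Regard $\Phi=\sum_{j=n}^{n+L-1}\phi(Z(j))$ as a function of $\xi$.
It is centered, and it is even by phase invariance, so $\ex\nabla\Phi=0$.
Its Hessian is $A_L^\top BA_L$, where $B$ is block-diagonal with uniformly bounded blocks $B_j$.
By Lemma~\ref{lem:sieve}, the operator norm of the Hessian is at most $C\sqrt L$.
With $\Gamma=A_LA_L^\top$, its squared Frobenius norm is
\[
\sum_{i,j}\tr(B_i\Gamma_{ij}B_j\Gamma_{ji})\le C\sum_{i,j\le L}|\rho(i-j)|^2\le CL\log(2L).
\]
For $L\le n$, \eqref{eq:AW} thus gives $\ex\Phi^2\le CL\log n$ and $\prob(|\Phi|>C\sqrt L\log n)\le2n^{-3}$.
The latter bound is summable over $n$ and $L\le n$.
Since $n\gamma_{2n}\to\infty$, the windows in question eventually have length at most $n$.
Both claims now follow from \eqref{eq:Abel}, because $\sum_Lw_L\sqrt L\le\sqrt{2\gamma_n}$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The hypotheses give $\gamma_j\le C\gamma_n$ and $\theta_j\le C\theta_n$ for $n/3\le j\le n$.

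\emph{Upper bound.}
By Theorem~\ref{thm:main}(i), $y_j=\Pi(\bY(j)-\bY^*)\to0$ almost surely.
We only consider times after which $\|y_j\|\le1$, so the constants below are deterministic.
They also do not depend on the small parameter $\eta$ until it is fixed.
The recursion reads
\[
y_{j+1}=y_j-\gamma_j\big[\Pi\bb(\bY^*+y_j)+\bU(y_j,Z(j))\big],
\]
where $\bU(y,z)=\Pi[\bV(G(\bY^*+y);z)-\bar\bV(G(\bY^*+y))]$.
We have $\bb(\bY^*+y)=O(\|y\|)$.
By Assumption~\ref{asm:second}, uniformly in $z$,
\[
\bU(y,z)=\bU(0,z)+\mathcal A(z)y+O(\|y\|^2),
\]
where $\mathcal A$ is bounded and Lipschitz, and $\ex\mathcal A(Z)=0$.

Let $J=[n,m]$ be a late window with mass $\sigma\in[\eta,2\eta]$, and put $h=\max_{n\le j\le m+1}\|y_j-y_n\|$.
Lemma~\ref{lem:second} gives $h\le C\theta_n+C\eta(\|y_n\|+h)$.
For small $\eta$, it follows that
\begin{equation}
\label{eq:osc}
h\le C(\theta_n+\eta\|y_n\|).
\end{equation}
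Lemma~\ref{lem:strong} gives $\sum_{j\in J}\gamma_j\mathcal A(Z(j))\to0$.
Freezing the state at $y_n$ costs $O(\eta h)$, so
\[
\big\|y_{m+1}-y_n+\sigma\Pi\bb(\bY^*+y_n)\big\|\le C\theta_n+(C\eta^2+o(1))\|y_n\| .
\]
Put $\nu(y)=D(\bY^*+y)^{1/2}$.
This function is Lipschitz, because $\|\nabla D\|^2\le2D$.
It is comparable to $\|y\|$ for small traceless $y$, by Pinsker's inequality and the local Lipschitz continuity of the logarithm.
As $\nabla D$ is traceless in each block, \eqref{eq:drift} gives
\[
\nu\big(y_n-\sigma\Pi\bb(\bY^*+y_n)\big)^2\le(1-\tau\sigma+C\sigma^2)\nu(y_n)^2 .
\]
Fixing $\eta$ small enough, we conclude that for all late windows
\[
\nu(y_{m+1})\le(1-\tau\eta/4)\nu(y_n)+C\theta_n .
\]
Split time into such windows.
For large $n$, at least $cn^{1-\alpha}$ of them lie in $[n/2,n]$.
Iterating over these, and using \eqref{eq:osc} on the window containing $n$, gives $\|y_n\|\le C\theta_n+Ce^{-cn^{1-\alpha}}$.
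The last term is $o(\theta_n)$, and $\|\bX(n)-\eq\|\le\|y_n\|$.

\emph{Lower bound.}
Since $\Psi$ is even and has a nonzero second derivative at $0$, we can choose $a_0$ and $\Theta$ so that $g(r)\ge cr^2$ for small $r$.
Use the choices \eqref{eq:choice} and the windows $J_u$ as before, now with $r^2=\kappa\theta_n$.
By \eqref{eq:Jakes}, the right-hand side of \eqref{eq:plant} is at most $Cn^{C\kappa}(n\gamma_n)^{-1/2}$.
Fix $\kappa>0$ so small that this tends to $0$.

As in \eqref{eq:mean}, $\langle\Theta,\bS(J_u)\rangle$ has mean at least $c\theta_n$ under $\prob_u$.
With $\phi(z)=\langle\Theta,\bU(0,z)\rangle$, its law under $\prob_u$ is the law under $\prob$ of
\[
\sum_{j\in J_u}\gamma_j\phi(Z(j))+\sum_{j\in J_u}\gamma_j\big[\phi(Z(j)+as_\delta(j-u))-\phi(Z(j))\big].
\]
The first sum has standard deviation $O(\sqrt{\gamma_n\log n})$ by Lemma~\ref{lem:second}.
In the second, each bracket is $Cr$-Lipschitz in $Z(j)$.
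By Lemma~\ref{lem:weak} and H\"older's inequality, its standard deviation is at most
\[
Cr\sum_Lw_LL^{3/4}\le Cr\gamma_u^{1/4}=O\big(\sqrt{\gamma_n\log n}\big).
\]
Both are $o(\theta_n)$.
Let $E_n$ be the event that $\|\bX(j)-\eq\|\le c_1\theta_j$ for all $j\ge n/3$.
For small $c_1>0$, Lemma~\ref{lem:window}(b) and Chebyshev's inequality give $\max_{u\in U}\prob_u(E_n)\to0$, so $\prob(E_n)\to0$.
Again the events increase, so their union is null.
\end{proof}

\section{Applications to Wireless Networks}
\label{sec:wireless}

\subsection{Problem formulation}

Consider $K$ users with $M_1,\dots,M_K$ antennas who transmit to a receiver with $N$ antennas.
We absorb the transmit powers into the channel matrices $\bH_k\in\C^{N\times M_k}$ and write $\bH=[\bH_1\ \cdots\ \bH_K]$.
As recalled in \cite[Section 4.1]{GM}, the Nash equilibria of the rate maximization game are the minimizers of the mean of
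\begin{equation}
\label{eq:MIMO}
f=-\log\det\bW,\qquad\bW=\bI+\bH\bX\bH^\dag .
\end{equation}
The gradient has blocks $\bV_k=-\bH_k^\dag\bW^{-1}\bH_k$, so \eqref{eq:DXL} is the synchronous algorithm of \cite{GM}.

By a \emph{Rayleigh network} we mean that the channel at time $n$ is $\bH(Z(n))$, where $z\mapsto\bH(z)$ is a complex-linear bijection and $d=N\sum_kM_k$.
The spatial covariance is thus an arbitrary nonsingular matrix, and all entries share the Doppler spectrum $\mu$.

\begin{proposition}
\label{prop:MIMO}
Every Rayleigh network with $\max_kM_k\ge2$ satisfies Assumptions~\ref{asm:basic} and~\ref{asm:second}, for every $\tau>0$.
\end{proposition}

\begin{proof}
The growth bound follows from $\bW\succeq\bI$, and phase invariance is clear.
Put $\bP=\bW^{-1}$, $\bR=\bP\bH$ and $\bT=\bH^\dag\bP\bH$.
If $\bX\succeq\lambda\bI$, then $\bW\succeq\bI+\lambda\bH\bH^\dag$, so these matrices have operator norms at most $1$, $\lambda^{-1/2}$ and $\lambda^{-1}$.
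Their differentials are
\begin{align*}
d\bP&=-\bP\,d\bH\,\bX\bR^\dag-\bR\bX\,d\bH^\dag\,\bP-\bR\,d\bX\,\bR^\dag,\\
d\bR&=\bP\,d\bH\,(\bI-\bX\bT)-\bR\bX\,d\bH^\dag\,\bR-\bR\,d\bX\,\bT,\\
d\bT&=\bR^\dag d\bH\,(\bI-\bX\bT)+(\bI-\bT\bX)\,d\bH^\dag\,\bR-\bT\,d\bX\,\bT .
\end{align*}
The coefficients involve only $\bP,\bR,\bR^\dag,\bT$ and $\bX$.
By induction, the derivatives of $\bV$ of each order are bounded uniformly in $\bH$.

It remains to show that the second derivative of $\Psi$ at $0$ is nonzero.
Choose $k$ with $M_k\ge2$, and a nonzero Hermitian $\bB$ that commutes with $\eq_k$ and satisfies $\tr(\bB\eq_k)=0$.
Put $\bT_k=\bH_k^\dag\bW^{-1}\bH_k$, evaluated at $\bX=\eq$.
Then $\phi(z)=\tr(\bB\eq_k\bT_k)$ is a linear functional of $\Pi\bV(\eq;z)$.
If the second derivative of $\Psi$ vanished, we would have $\ex\nabla^2\phi(Z)=0$.
Gaussian integration by parts would then give $\ex\langle\nabla\phi(Z),\mathcal LZ\rangle=0$ for every real-linear map $\mathcal L$.

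Take the map $\mathcal L$ that corresponds to $d\bH_k=\bH_k\bB$ and $d\bH_l=0$ for $l\ne k$.
In this direction,
$d\bT_k=\bB\bT_k+\bT_k\bB-2\bT_k\bB\eq_k\bT_k$.
With $\tilde\bT=(\eq_k)^{1/2}\bT_k(\eq_k)^{1/2}$, we get
\[
\langle\nabla\phi(z),\mathcal Lz\rangle=2\tr\big[\bB\tilde\bT\bB(\bI-\tilde\bT)\big].
\]
Since $\bW\succeq\bI+\bH_k\eq_k\bH_k^\dag$, we have $0\preceq\tilde\bT\prec\bI$.
The trace is therefore positive unless $\bH_k(\eq_k)^{1/2}\bB=0$, which has probability zero.
This is a contradiction.
\end{proof}

\subsection{Standard Doppler spectra}

Besides the Jakes model, we consider the mobile-to-mobile model of \cite{AH}.
Its spectrum is the law of $\omega_1\cos\vartheta_1+\omega_2\cos\vartheta_2$, with $\omega_1,\omega_2>0$ and independent uniform angles.

\begin{corollary}
\label{cor:spectra}
In a Rayleigh network with $\max_kM_k\ge2$, for every $\tau>0$ and every admissible step-size, \eqref{eq:DXL} converges almost surely if and only if the condition in the last column holds:
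\begin{center}
\begin{tabular}{lll}
\hline
Doppler spectrum & Order of $Q(\delta)$ & Condition\\
\hline
bounded density & $\delta$ & $\gamma_n\log n\to0$\\
mobile-to-mobile & $\delta\log(1/\delta)$ & $\gamma_n\log n\,\log\log n\to0$\\
Jakes & $\sqrt\delta$ & $\gamma_n\log^2n\to0$\\
\hline
\end{tabular}
\end{center}
Under Jakes fading, Theorem~\ref{thm:rate} applies to $\gamma_n=n^{-\alpha}$ for $0<\alpha<1$, and to $\gamma_n=\log^{-b}(n+1)$ for $b>2$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:MIMO} with Corollary~\ref{cor:threshold}(a).
In the first row, the bound $Q(\delta)\ge c\delta$ holds for every probability measure on the circle.
In the second, $\omega_1\cos\vartheta_1+\omega_2\cos\vartheta_2$ is a Morse function on the torus.
The density of its values is therefore bounded apart from logarithmic singularities at the saddle values, which gives the stated order of $Q$.
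The function $x\log(1/x)$ is increasing near $0$, with inverse asymptotic to $x/\log(1/x)$, and this gives the stated condition.
The third row is \eqref{eq:Jakes}.
\end{proof}

For example, take $\gamma_n=\log^{-3/2}(n+1)$.
The iterates converge when the channel is drawn independently at each step.
Under Jakes fading with the same marginal law, Theorem~\ref{thm:main}(iii) shows that they return arbitrarily close to every line-of-sight solution $\eq_a$ infinitely often.
Likewise, the critical burst length in Theorem~\ref{thm:policies} has order $\log^2n$ under Jakes fading.

\subsection{Bounded ergodic channels}

The channels in \cite[Section 4]{GM} are assumed bounded.
Boundedness does not remove the obstruction, and neither does a small discount.

\begin{corollary}
\label{cor:bounded}
Let $\max_kM_k\ge2$, and let $\gamma_n$ be admissible with $\sup_nn\gamma_n=\infty$.
There is a bounded, stationary, ergodic channel process whose rate game has a unique Nash equilibrium $\bX^{\mathrm{NE}}$ and for which, for every sufficiently small $\tau>0$,
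\[
\limsup_{n\to\infty}\|\bX(n)-\bX^{\mathrm{NE}}\|\ge\tfrac12\qquad\text{almost surely.}
\]
\end{corollary}

\begin{proof}
Take $\mu$ from Corollary~\ref{cor:threshold}(b), let $\varpi(z)=z/\max\{1,|z|\}$, and use the channels $\bH(\varpi(Z(n)))$.
The map $\varpi$ is Lipschitz and commutes with phase rotations, so Assumption~\ref{asm:basic} holds.
For $\bX\ne\bX'$, the matrix $\bH(\bX-\bX')\bH^\dag$ is nonzero with positive probability.
Hence $F$ is strictly convex and the equilibrium is unique.

Choose $k$ with $M_k\ge2$ and a unit vector $v\in\C^{M_k}$.
There is a unit vector $z_v$ such that $\bH_k(z_v)=xv^\dag$ for some $x\ne0$ and all other blocks of $\bH(z_v)$ vanish.
As $t\to\infty$, $\varpi(Z+tz_v)\to z_v$.
Consequently $\eq_{tz_v}$ tends to the minimizer of
\[
-\log(1+|x|^2v^\dag\bX_kv)+\tau\tr[\bX\log\bX].
\]
By Theorem~\ref{thm:main}(iii), this minimizer is almost surely a limit point of $\bX(n)$.
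Its $k$-th block tends to $vv^\dag$ as $\tau\to0$.
For small $\tau$, two orthogonal choices of $v$ thus give limit points at distance greater than $1$ from each other.
One of them is at distance at least $1/2$ from $\bX^{\mathrm{NE}}$.
\end{proof}

The square-summable step-size $\gamma_n=n^{-2/3}$ is covered by this corollary.
So \cite[Corollary 4.1]{GM} needs a further hypothesis, such as channels drawn independently at each update.
The abstract result \cite[Theorem 3.1]{GM} is unaffected, because it assumes conditionally unbiased gradients.

\section{Conclusions}

For nondegenerate problems satisfying Assumption~\ref{asm:basic} and driven by Gaussian fading with a H\"older spectrum, discounted exponential learning converges almost surely for exactly those admissible step-sizes with $Q(\gamma_n)\log n\to0$.
The same quantity determines, in order, which line-of-sight bursts a consistent policy can follow.
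Without information on the spectrum, only steps of order at most $1/n$ are safe.

We have not obtained an exact criterion for each individual non-H\"older spectrum, nor the value of the upper limit in Theorem~\ref{thm:rate}.
Users with different Doppler spectra, and asynchronous updates, also remain to be treated.

\end{document}
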